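# A Short Proof That the Neyman Allocation Is Minimax Optimal, with the Correct Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits two-armed fixed-budget best-arm identification (BAI) with unknown variances. Kato (2024) states that the adaptive Neyman allocation is asymptotically minimax optimal for the simple regret, with worst-case regret $(\sigma(1)+\sigma(2))/\sqrt{eT}$. The lower bound in that statement is false: uniform allocation violates it. We prove the theorem with $1/\sqrt e\approx0.607$ replaced by the sharp constant $\max_{x\ge0}x\Phi(-x)\approx0.170$, for the same model and the same algorithm. This gives the stated upper bound and the stated optimality, the latter against all algorithms. Both bounds come from one statistic that is exactly standard normal under every sampling rule. The proof uses no information inequality, large-deviation lemma, diffusion limit or central limit theorem.

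## 1 Introduction

In fixed-budget BAI, an experimenter divides $T$ observations between two treatment arms and then recommends one of them. The Neyman allocation samples the arms in proportion to their standard deviations. Kato (2024) studies a version that re-estimates these in every round and recommends an arm by the augmented inverse probability weighting (AIPW) estimator.

The main result of that paper asserts that this algorithm is asymptotically minimax optimal and gives the value of the minimax regret. **The result cannot be proved as printed, because the value is wrong.** The optimality assertion is true, and we give a short, self-contained proof of it with the right value.

Section 2 describes the algorithm. Section 3 treats the model and the lower bound, and Section 4 proves the matching upper bound. Section 5, which the main theorem does not need, extends the upper bound beyond the model.

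### 1.1 Problem setting

Arm $a\in\{1,2\}$ has mean $\mu(a)$ and variance $\sigma^2(a)>0$. In round $t=1,\dots,T$, an algorithm $\pi$ chooses an arm $A_t$, possibly at random, using the history $\mathcal F_{t-1}$ generated by $A_1,Y_1,\dots,A_{t-1},Y_{t-1}$. It then observes a fresh outcome $Y_t$ from that arm. After round $T$ it recommends an arm $\widehat a_T$.

Let $\Delta=\mu(1)-\mu(2)$, and let $a^*$ be an arm with the larger mean. The simple regret and its scaled worst case are

$$
\mathrm{Regret}_{\boldsymbol\mu}(\pi)=|\Delta|\,\mathbb P_{\boldsymbol\mu}(\widehat a_T\ne a^*),\qquad
\mathcal R_T(\pi)=\sqrt T\sup_{P_{\boldsymbol\mu}\in\mathcal P_{\boldsymbol\sigma^2}}\mathrm{Regret}_{\boldsymbol\mu}(\pi).
$$

The model $\mathcal P_{\boldsymbol\sigma^2}$ is given in Definition 3.1. Its mean vector $\boldsymbol\mu$ ranges over all of $\mathbb R^2$.

**Notation.** Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Put

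$$
s=\sigma(1)+\sigma(2),\qquad c_*=\max_{x\ge0}x\Phi(-x).
$$

Since $\Phi(-x)\le\frac12e^{-x^2/2}$ for $x\ge 0$, we have $c_*\le1/(2\sqrt e)$.

### 1.2 Content of the paper

Theorem 3.3, Theorem 4.1 and Corollary 4.2 of Kato (2024) state that the Neyman allocation $\pi^{\mathrm{NA}}$ satisfies

$$
\limsup_{T\to\infty}\mathcal R_T(\pi^{\mathrm{NA}})\le\frac s{\sqrt e}\le\inf_{\pi\in\Pi}\liminf_{T\to\infty}\mathcal R_T(\pi). \tag{1}
$$

Here $\Pi$ is the class of *consistent* algorithms. Their success probability tends to one on each fixed instance and stays bounded away from zero at the scale $1/\sqrt T$.

Proposition 3.3 refutes the second inequality in (1). In place of (1) we prove

$$
\limsup_{T\to\infty}\mathcal R_T(\pi^{\mathrm{NA}})\le c_*s,\qquad \mathcal R_T(\pi)\ge c_*s\quad\text{for every }\pi\text{ and every }T. \tag{2}
$$

The first inequality in (1) follows, as does the inequality between its outer terms.

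The proof uses the signed sum $G_T$ of the standardized observations. Between two suitably chosen instances, the log-likelihood ratio is a multiple of $G_T$, which gives the lower bound. The scaled AIPW error is $sG_T$ plus a martingale term whose conditional variances tend to zero, which gives the upper bound.

### 1.3 Related work

For known variances, Glynn and Juneja (2004) and Kaufmann, Cappé and Garivier (2016) study the Neyman allocation through the exponent of the error probability. The constant $c_*$ is familiar from non-adaptive treatment choice (Hirano and Porter, 2009; Stoye, 2009; Tetenov, 2012).

The closest earlier work is Adusumilli (2022a, 2022b). He proves minimax optimality of the Neyman allocation in a diffusion model and transfers it to discrete experiments by local asymptotics. The value $c_*s$ and the least favorable pair of instances come from that work, as does the observation that the law of their likelihood ratio does not depend on the sampling rule. Section 3.3 is that argument written in discrete time, and we claim no new idea there. Kato (2025) proves minimax optimality in exponential families for a different, two-stage algorithm; we follow the summary of that result in Opocher (2026).

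The upper bound of Kato (2024) rests on a large-deviation lemma from Kato (2023) that covers only sufficiently small gaps. Analyses of sequential Neyman allocation often clip the allocation probabilities (Dai, Gradu and Harshaw, 2023; Neopane, Ramdas and Singh, 2024).

Our simplification is in the upper bound. We compare the AIPW error directly with the exactly normal variable $sG_T$ and remove the remainder by dominated convergence. One inequality then covers all gaps, with no limit experiment, growing pilot stage or clipping.

## 2 The Neyman Allocation

This section restates the algorithm of Kato (2024). In rounds 1 and 2 its formulas involve averages over empty samples, so we specify those rounds. Nothing is changed from round 3 on.

### 2.1 Allocation phase

Choose $A_1$ by a fair coin, and let $A_2$ be the other arm. For $t\ge3$, let $\widetilde\mu_t(a)$ and $\widetilde\sigma_t^2(a)$ be the sample mean and sample variance of the outcomes of arm $a$ before round $t$. The variance uses the sample size as divisor.

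Fix $\eta\in(0,1)$. Set $\widehat\sigma_t^2(a)=\widetilde\sigma_t^2(a)$ if this is positive, and $\widehat\sigma_t^2(a)=\eta$ otherwise. Draw arm $a$ with probability

$$
\widehat w_t(a)=\frac{\widehat\sigma_t(a)}{\widehat\sigma_t(1)+\widehat\sigma_t(2)}.
$$

Drawing each arm at least once is necessary. If arm $a$ is never drawn on an event of positive probability, the recommendation on that event ignores $\mu(a)$. Letting $\mu(a)\to\pm\infty$ then makes the worst-case regret infinite.

### 2.2 Recommendation phase

Let $Y^{\mathrm{first}}(a)$ be the first outcome of arm $a$. We use it for each of the first two AIPW summands:

$$
\widehat\mu_T(a)=\frac1T\left[2Y^{\mathrm{first}}(a)+\sum_{t=3}^T\left(\frac{\mathbf 1[A_t=a]\,(Y_t-\widetilde\mu_t(a))}{\widehat w_t(a)}+\widetilde\mu_t(a)\right)\right].
$$

The algorithm recommends arm 1 if $\widehat\Delta_T=\widehat\mu_T(1)-\widehat\mu_T(2)$ is positive and arm 2 if it is negative. Ties are broken arbitrarily.

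## 3 Statistical models and lower bounds

We first identify the model. We then refute the lower bound in (1) and prove the sharp one.

### 3.1 Location-shift models

The following is Definition 3.1 of Kato (2024), with a misprinted sign and a missing square corrected.

**Definition 3.1.** In $\mathcal P_{\boldsymbol\sigma^2}$, arm $a$ has density $f_a(y\mid\mu(a))$. Here $\{f_a(\cdot\mid\theta)\}_{\theta\in\mathbb R}$ is a family of positive densities, with respect to a $\sigma$-finite measure, with mean $\theta$ and variance $\sigma^2(a)$. The log-likelihood $\ell_a=\log f_a$ is three times differentiable in $\theta$, its second derivative is locally dominated by an integrable function, and

$$
\mathbb E_\theta[\dot\ell_a]=0,\qquad I_a(\theta):=\mathbb E_\theta[\dot\ell_a^2]=-\mathbb E_\theta[\ddot\ell_a]=1/\sigma^2(a).
$$

Gaussian families satisfy these conditions. No other family does, by the classical equality case of the Cramér–Rao bound (see Wijsman, 1973). We include the argument to show that working with Gaussians loses nothing.

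**Lemma 3.2.** *In Definition 3.1, $f_a(\cdot\mid\theta)$ is a density of $\mathcal N(\theta,\sigma^2(a))$.*

*Proof.* Drop the index $a$. By Cauchy–Schwarz, $\mathbb E_\theta|Y\dot\ell|$ is locally bounded in $\theta$. Fubini's theorem therefore gives

$$
m=\mathbb E_m[Y]-\mathbb E_0[Y]=\int_0^m\mathbb E_\theta[Y\dot\ell]\,d\theta\qquad\text{for all }m\in\mathbb R.
$$

So for almost every $\theta$ we have $\mathbb E_\theta[Y\dot\ell]=1$, and hence

$$
\mathbb E_\theta\big[(\dot\ell-(Y-\theta)/\sigma^2)^2\big]=(1-2+1)/\sigma^2=0.
$$

Thus $\dot\ell=(y-\theta)/\sigma^2$ for almost every $(\theta,y)$. Integrating in $\theta$ gives $f(y\mid m)=f(y\mid0)\,e^{(my-m^2/2)/\sigma^2}$. Integrating this in $y$ shows that $f(\cdot\mid0)$ has the moment generating function of $\mathcal N(0,\sigma^2)$. Its tilt $f(\cdot\mid m)$ is then $\mathcal N(m,\sigma^2)$. ∎

### 3.2 Minimax lower bound

**Proposition 3.3 (The lower bound in (1) is false).** *Let $\pi^{\mathrm U}$ alternate between the arms and recommend the one with the larger sample mean. Then $\pi^{\mathrm U}$ is consistent, and $\lim_T\mathcal R_T(\pi^{\mathrm U})\le s/\sqrt{2e}$.*

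*Proof.* The difference of the sample means is $\mathcal N(\Delta,\tau_T^2)$, where $T\tau_T^2\to2(\sigma^2(1)+\sigma^2(2))\le2s^2$. For $\Delta\neq0$ the error probability is $\Phi(-|\Delta|/\tau_T)$. This never exceeds $1/2$ and tends to zero for fixed $\Delta$, so $\pi^{\mathrm U}$ is consistent. Moreover, $\mathcal R_T(\pi^{\mathrm U})=c_*\sqrt T\tau_T$, whose limit is at most $\sqrt2\,c_*s\le s/\sqrt{2e}$. ∎

Enlarging the model does not rescue (1). For arbitrary distributions with the given variances, Cantelli's inequality bounds the regret of $\pi^{\mathrm U}$ by $|\Delta|\tau_T^2/(\tau_T^2+\Delta^2)\le\tau_T/2$. When $\sigma(1)=\sigma(2)$, we have $\sqrt T\tau_T/2\to s/2<s/\sqrt e$.

The proof in Kato (2024) fails where it holds the gap of the baseline instance fixed as $T\to\infty$. The Kullback–Leibler term then grows linearly in $T$, but it is treated as bounded. The correct bound is the following.

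**Theorem 3.4 (Lower bound).** *For every $T\ge1$ and every algorithm $\pi$, even one that knows the variances, $\mathcal R_T(\pi)\ge c_*s$.*

### 3.3 Proof of the minimax lower bound

Put $\kappa(1)=1$ and $\kappa(2)=-1$, and define

$$
\xi_t=\kappa(A_t)\frac{Y_t-\mu(A_t)}{\sigma(A_t)},\qquad G_T=\frac1{\sqrt T}\sum_{t=1}^T\xi_t.
$$

Under $\mathbb P_{\boldsymbol\mu}$, the law of $\xi_t$ given $\mathcal F_{t-1}$ and $A_t$ is $\mathcal N(0,1)$. Hence the $\xi_t$ are independent, and

$$
G_T\sim\mathcal N(0,1)\quad\text{for every algorithm.} \tag{3}
$$

*Proof of Theorem 3.4.* Fix $x>0$ and let $\boldsymbol\mu_\pm=\pm xT^{-1/2}(\sigma(1),-\sigma(2))$, so that $\Delta=\pm xs/\sqrt T$. Define $G_T$ with $\boldsymbol\mu=\mathbf 0$.

Consider the likelihood ratio of $(A_1,Y_1,\dots,A_T,Y_T,\widehat a_T)$. The factors describing the algorithm cancel, which leaves

$$
\frac{d\mathbb P_{\boldsymbol\mu_\pm}}{d\mathbb P_{\mathbf 0}}=\prod_{t=1}^T\exp\left(\pm\frac{x\xi_t}{\sqrt T}-\frac{x^2}{2T}\right)=e^{\pm xG_T-x^2/2}.
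$$

By (3),

$$
\mathbb P_{\boldsymbol\mu_+}(\widehat a_T=2)+\mathbb P_{\boldsymbol\mu_-}(\widehat a_T=1)\ge\mathbb E_{\mathbf 0}\big[e^{-x|G_T|-x^2/2}\big]=2\int_0^\infty\phi(z+x)\,dz=2\Phi(-x).
$$

So one of the two instances has regret at least $sx\Phi(-x)/\sqrt T$. Maximize over $x$. ∎

## 4 Upper bound and minimax optimality

**Theorem 4.1 (Upper bound).** *The Neyman allocation satisfies $\limsup_{T\to\infty}\mathcal R_T(\pi^{\mathrm{NA}})\le c_*s$.*

Together with Theorem 3.4, this gives the main result.

**Corollary 4.2 (Asymptotic minimax optimality).** *With the infimum taken over all algorithms,*

$$
\lim_{T\to\infty}\mathcal R_T(\pi^{\mathrm{NA}})=c_*\big(\sigma(1)+\sigma(2)\big)=\inf_\pi\liminf_{T\to\infty}\mathcal R_T(\pi).
$$

For the proof we use the usual stack construction of a bandit experiment (Lattimore and Szepesvári, 2020, Section 4.6). The $n$th draw of arm $a$ returns $\mu(a)+X_{a,n}$, where the $X_{a,n}\sim\mathcal N(0,\sigma^2(a))$ are independent. For $t\ge3$, arm 1 is drawn when $\zeta_t\le\widehat w_t(1)$, where the $\zeta_t$ are further independent variables, uniform on $[0,1]$.

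Let $\bar X_{a,n}$ and $S_{a,n}^2$ be the sample mean and variance of $X_{a,1},\dots,X_{a,n}$, except that we set $S_{a,1}^2=\eta$. If arm $a$ has been drawn $n$ times before round $t\geq 3$, then almost surely

$$
e_t(a):=\widetilde\mu_t(a)-\mu(a)=\bar X_{a,n},\qquad\widehat\sigma_t(a)=S_{a,n}.
$$

By induction on $t$, **none of $A_t$, $\widehat w_t$, $e_t$ and $\xi_t$ depends on $\boldsymbol\mu$.** All the estimates are controlled by the two random variables

$$
L=\inf_{a,n}S_{a,n},\qquad U=\sup_{a,n}\max\{s,|\bar X_{a,n}|,S_{a,n}\}.
$$

**Lemma 4.3.** *Almost surely $0<L\le U<\infty$, and $\mathbb E\sqrt{U^3/L}<\infty$.*

*Proof.* Fix an arm and drop its index. Both $\bar X_n^2$ and, for $n\ge2$, $S_n^2$ are at most $n^{-1}\sum_{i\le n}X_i^2$. Since $\mathbb E\,e^{X_1^2/(4\sigma^2)}=\sqrt2$, Markov's inequality gives

$$
\mathbb P\Big(\frac1n\sum_{i\le n}X_i^2>u^2\Big)\le\big(\sqrt2\,e^{-u^2/(4\sigma^2)}\big)^n.
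$$

Summing over $n$ for large $u$ shows that all moments of $U$ are finite.

For $n\ge2$, put $k=\lfloor n/2\rfloor\ge n/3$ and $W_j=X_{2j}-X_{2j-1}$. Then $nS_n^2\ge\frac12\sum_{j\le k}W_j^2$. If $B$ bounds the density of $X_1$, it also bounds that of $W_j$. Markov's inequality now gives

$$
\mathbb P(S_n<u)\le\mathbb P\Big(\sum_{j\le k}W_j^2\le6ku^2\Big)\le\big(e\,\mathbb E\,e^{-W_1^2/(6u^2)}\big)^k\le\big(eB\sqrt{6\pi}\,u\big)^{k}. \tag{4}
$$

Summing over $n\ge2$ yields $\mathbb P(L<u)=O(u)$ as $u\to0$, so $\mathbb E L^{-2/3}<\infty$. Finally, $\sqrt{U^3/L}\le U^6+L^{-2/3}$ by Young's inequality. ∎

*Proof of Theorem 4.1.* Write $w_t=\widehat w_t(1)$ and $w^*=\sigma(1)/s$.

**Step 1: subtract the Gaussian term.** Substituting $Y_t=\mu(A_t)+\kappa(A_t)\sigma(A_t)\xi_t$ into the estimator gives

$$
\sqrt T(\widehat\Delta_T-\Delta)=sG_T+M_T,\qquad M_T=\frac1{\sqrt T}\sum_{t=1}^TD_t. \tag{5}
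$$

Here $D_t=(2\sigma(A_t)-s)\xi_t$ for $t=1,2$, and for $t\ge3$,

$$
D_t=\left(\frac{\sigma(A_t)}{\widehat w_t(A_t)}-s\right)\xi_t+\big(w_t-\mathbf 1[A_t=1]\big)\left(\frac{e_t(1)}{w_t}+\frac{e_t(2)}{1-w_t}\right).
$$

Given $\mathcal F_{t-1}$, the two terms are centered and uncorrelated. So $D_t$ has conditional mean zero and conditional variance

$$
v_t=\frac{s^2(w_t-w^*)^2+\big((1-w_t)e_t(1)+w_te_t(2)\big)^2}{w_t(1-w_t)}\qquad(t\ge3). \tag{6}
$$

For $t=1,2$, the conditional mean is also zero, and $v_t=(\sigma(1)-\sigma(2))^2$. Put

$$
V_T=\frac1T\sum_{t=1}^Tv_t,\qquad\rho_T=\mathbb E\sqrt{V_T}.
$$

The number $\rho_T$ does not depend on $\boldsymbol\mu$.

**Step 2: $\rho_T\to0$.** Both $w_t$ and $1-w_t$ are at least $L/(2U)>0$. Almost surely $\liminf_t\zeta_t=0$ and $\limsup_t\zeta_t=1$, so both arms are drawn infinitely often. The strong law of large numbers then gives $e_t(a)\to0$ and $w_t\to w^*$. By (6), $v_t\to0$, and hence $V_T\to0$ almost surely.

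The numerator in (6) is at most $2U^2$, and the denominator is at least $L/(4U)$. Also $v_1=v_2\le U^2$. Thus $V_T\le8U^3/L$ for all $T$. Lemma 4.3 and dominated convergence give $\rho_T\to0$.

**Step 3: bound the regret for all gaps at once.** We use the truncation behind Lenglart's (1977) inequality. For $z>0$, let

$$
M'=\frac1{\sqrt T}\sum_{t=1}^TD_t\,\mathbf 1[v_1+\dots+v_t\le Tz^2].
$$

The $t$th indicator is $\mathcal F_{t-1}$-measurable, so the summands are square integrable and orthogonal. Hence $\mathbb E[M'^2]\le\mathbb E\min\{V_T,z^2\}\le z\rho_T$. Since $M'=M_T$ whenever $V_T\le z^2$,

$$
\mathbb P(|M_T|\ge z)\le\mathbb P(\sqrt{V_T}>z)+\frac{\mathbb E[M'^2]}{z^2}\le\frac{2\rho_T}z. \tag{7}
$$

Now let $y=\sqrt T|\Delta|>0$ and $\varepsilon\in(0,1)$. By (5), a wrong recommendation requires $-\operatorname{sgn}(\Delta)\,sG_T\ge(1-\varepsilon)y$ or $|M_T|\ge\varepsilon y$. By (3) and (7),

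$$
\sqrt T\,\mathrm{Regret}_{\boldsymbol\mu}(\pi^{\mathrm{NA}})\le y\,\Phi\left(-\frac{(1-\varepsilon)y}s\right)+\frac{2\rho_T}\varepsilon\le\frac{c_*s}{1-\varepsilon}+\frac{2\rho_T}\varepsilon. \tag{8}
$$

The right side does not depend on $\boldsymbol\mu$. Let $T\to\infty$ and then $\varepsilon\to0$. ∎

The proof also shows that $\pi^{\mathrm{NA}}$ is consistent. By (8), its error probability tends to zero for each fixed nonzero gap. By (3), (5) and (7), that probability is at most $1/2+o(1)$ uniformly over nonzero gaps. So Corollary 4.2 also holds with the infimum restricted to $\Pi$.

## 5 Extension to non-Gaussian distributions

Kato (2024) intends the result to cover non-Gaussian outcomes, although the condition $I_a=1/\sigma^2(a)$ excludes them. The upper bound holds for location families without that condition.

**Theorem 5.1.** *For each arm $a$, fix a noise distribution with mean zero, variance $\sigma^2(a)$ and a bounded density. Let the outcomes of arm $a$ be $\mu(a)$ plus this noise. Then*

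$$
\limsup_{T\to\infty}\sqrt T\sup_{\boldsymbol\mu\in\mathbb R^2}\mathrm{Regret}_{\boldsymbol\mu}(\pi^{\mathrm{NA}})\le c_*s.
$$

This covers every location family with finite variance and finite Fisher information $I$, because $\sup f\le\int|f'|\le\sqrt I$. We do not claim a matching lower bound within a single non-Gaussian family.

*Proof.* Step 1 and inequalities (4) and (7) are unchanged. We have $L>0$ by (4) and $U<\infty$ by the strong law, so $V_T\to0$ almost surely as before. It remains to replace the dominating variable in Step 2 and the use of (3) in Step 3.

*Domination.* Let $r_t=\sqrt{\widehat\sigma_t(2)/\widehat\sigma_t(1)}$, so that $(w_t(1-w_t))^{-1/2}=r_t+1/r_t$. For $t\ge3$, (6) gives

$$
\sqrt{v_t}\le(s+|e_t(1)|)\,r_t+(s+|e_t(2)|)/r_t\le H_1K_2+H_2K_1,
$$

where $H_a=\sup_n(s+|\bar X_{a,n}|)S_{a,n}^{-1/2}$ and $K_a=\sup_nS_{a,n}^{1/2}$. The two stacks are independent, so it suffices to show that each $H_a$ and $K_a$ is integrable.

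Drop the index $a$. Averages of i.i.d. variables form a reverse martingale, so Doob's inequalities give

$$
\mathbb E\sup_n\bar X_n^2\le4\sigma^2,\qquad\mathbb P\Big(\sup_n\frac1n\sum_{i\le n}X_i^2>u\Big)\le\frac{\sigma^2}u.
$$

The second bound implies $\mathbb EK<\infty$. For $H$, we split the supremum by sample size.

- For $n\ge4$, summing (4) gives $\mathbb P(\inf_{n\ge4}S_n<u)=O(u^2)$. Hence $\mathbb E\sup_{n\ge4}S_n^{-1}<\infty$, and this part of the supremum is integrable by Cauchy–Schwarz.
- For $n=2,3$, we have $S_n\ge|X_2-X_1|/\sqrt6$. The bounded density gives $\mathbb E[\,|X_2-X_1|^{-1/2}\mid X_i]\le1+4B$ for each $i\le3$, so these terms are integrable.
- The term $n=1$ is integrable because $S_1=\sqrt\eta$.

Thus $\mathbb EH<\infty$, and $\rho_T\to0$ by dominated convergence.

*The law of $G_T$.* We use the following case of the martingale central limit theorem (Brown, 1971). If martingale differences $\xi_t$ have conditional variance one, and $T^{-1}\sum_{t\le T}\mathbb E[\xi_t^2\mathbf 1[|\xi_t|>\delta\sqrt T]]\to0$ for every $\delta>0$, then $T^{-1/2}\sum_{t\le T}\xi_t$ converges in law to $\mathcal N(0,1)$.

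The hypotheses hold because, given $\mathcal F_{t-1}$ and $A_t$, our $\xi_t$ has one of two fixed laws with mean zero and variance one. The distribution functions of $G_T$ therefore converge uniformly to $\Phi$. Chebyshev's inequality gives $x\,\mathbb P(|G_T|\ge x)\le1/x$, which controls large $x$. Consequently,

$$
c_T:=\max_\pm\,\sup_{x>0}x\,\mathbb P(\pm G_T\ge x)\to c_*.
$$

The number $c_T$ does not depend on $\boldsymbol\mu$, and the final bound in (8) holds with $c_T$ in place of $c_*$. ∎

## 6 Conclusion

The sequential Neyman allocation with the AIPW recommendation is asymptotically minimax optimal among all algorithms, uniformly over the means and without knowledge of the variances. Its worst-case simple regret is $(c_*+o(1))(\sigma(1)+\sigma(2))/\sqrt T$, so the constant $1/\sqrt e$ in Kato (2024) must be replaced by $c_*\approx0.170$. We have not treated the separate Bernoulli statements of that paper.
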